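# Provable Reweighting for Domain Randomization: Optimal Tilts and the Precision They Require

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization trains one history-dependent policy on a weighted mixture of simulators and deploys it in the real system. The weights are routinely tuned, yet how much this can reduce the sim-to-real gap has remained open. We study $M$ simulators of diameter $D$ and a horizon $H\ge DM$. We show that closed-form weights, tilted toward simulators with a larger optimal gain, achieve the gap
$$\tilde O\Big(\sqrt{DMH}+\min\big\{(DM)^{1/4}H^{3/4},\;M(D^2H)^{1/3}\big\}\Big).$$
The best published guarantee, for uniform weights, is $\tilde O(D\sqrt{M^3H})$. We prove that our rate is optimal among all rules that compute the weights from the optimal gains. We also determine the price of the improvement for arbitrary weights. Reaching a gap $G$ above this rate requires a training error of $\exp(-\tilde\Theta(\min\{H/G,\,M\sqrt{D/G}\}))$, and such an error suffices. In particular, at polynomial precision no weighting improves on a nearly uniform one by more than logarithmic factors in the worst case.

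## 1 Introduction

Reinforcement learning (RL) needs more interaction than most physical systems can provide, so policies are often trained in simulation. Since the parameters of the real system are unknown, *domain randomization* draws a simulator at random in each training episode and maximizes the average return (Tobin et al., 2017; Peng et al., 2018). The loss of the resulting policy in the real system is called the *sim-to-real gap*.

The main design choice in this method is the weight of each simulator. A policy that is optimal on average may neglect a light simulator, and raising one weight lowers the others. In this work, we ask which weights minimize the worst-case gap, and how accurately the training problem must be solved to benefit from them.

### 1.1 Related Work

**Domain randomization with uniform weights.** We adopt the model of Chen et al. (2022), the closest earlier work. For uniform weights they prove a gap of $O(D\sqrt{M^3H\log(MH)})$, together with a lower bound of $\Omega(\sqrt{DMH})$. Their upper bound divides the average gap by the weight of the real system. This step also appears in Hutter (2002), and it cannot show any benefit from unequal weights. Mutti and Tamar (2024) design test-time algorithms for separated simulators.

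**Domain randomization with tuned weights.** Mehta et al. (2020) and Dennis et al. (2020) adapt the distribution of simulators during training. Fickinger et al. (2026) fit it to real data and prove consistency. Buening et al. (2023) study worst-case priors and the associated minimax policies. These works do not give rates for the best weighting in the absence of real data.

**Priors in sequential decision making.** Favoring models that promise high reward goes back to Kumar and Becker (1982), and Zhang (2022) applies an exponential tilt of this kind to Thompson sampling. Liu and Li (2016) quantify the sensitivity of Thompson sampling to its prior. These analyses concern explicit algorithms, whereas a policy trained by domain randomization is known only through its near-optimality. Fudenberg and He (2026) prove uniformly vanishing regret for patient Bayes-optimal agents under a restriction on the prior.

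### 1.2 Main Contributions

- We bound the gap for arbitrary weights and training error (Theorem 1) and derive two closed-form tilts (Theorem 2). The gap becomes sublinear once $H$ exceeds $DM$ by logarithmic factors. The earlier bound needs $H\gtrsim D^2M^3$.
- We prove that every weighting that achieves such an improvement must contain exponentially small weights and needs exponentially accurate training (Theorem 3).
- We prove that a strong tilt causes excessive exploration (Theorem 4). Up to logarithmic factors, this determines the optimal gap of gain-based weights for every horizon and precision. It also determines that of arbitrary weights up to a critical precision (Corollary 1).

## 2 Weighting the Simulators

Consider a class $\mathcal U$ of $M$ Markov decision processes, called models. They share finite state and action spaces, a known reward $r(s,a)\in[0,1]$, an initial state $s_1$ and a horizon $H$. Model $m$ has transition kernel $P_m$, and the real system is an unknown member of $\mathcal U$. For a history-dependent policy $\pi$, let $V_m^\pi$ be its expected total reward in model $m$, and let
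$$\mathrm{Gap}_m(\pi)=\max_{\pi'}V_m^{\pi'}-V_m^\pi .$$
Given a probability vector $\nu$ and a training error $\eta\ge0$, domain randomization returns some member of
$$\Pi(\nu,\eta)=\Big\{\pi:\ \sum_m\nu_mV_m^\pi\ \ge\ \max_{\pi'}\sum_m\nu_mV_m^{\pi'}-\eta\Big\}. \tag{1}$$

**Assumption 1.** Every model has diameter at most $D$. That is, any state can be reached from any other in expected time at most $D$ by a suitable stationary policy.

**Assumption 2.** $M,D\ge1000$ and $H\ge DM$.

Assumption 1 is that of Chen et al. (2022), whose lower bound is already linear in $H$ at $H=DM$. Under Assumption 1, model $m$ has a state-independent optimal average reward $g_m\in[0,1]$, called its *gain*.

The best gap that weighting can guarantee is
$$\Gamma(\eta)=\sup_{\mathcal U}\ \inf_\nu\ \sup_{\pi\in\Pi(\nu,\eta)}\ \max_m\ \mathrm{Gap}_m(\pi).$$
Here the weights may depend on all the transition kernels. A *gain-based rule* is any map $\varphi$ from $(g_1,\dots,g_M)$ to weights, possibly depending on $M,D,H,\eta$. It requires only that each simulator be solved separately. We define
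$$\Gamma_{\rm gain}(\eta)=\inf_\varphi\ \sup_{\mathcal U}\ \sup_{\pi\in\Pi(\varphi(g),\eta)}\ \max_m\ \mathrm{Gap}_m(\pi)\ \ \ge\ \Gamma(\eta).$$

**Remark 1.** The minimax theorem gives weights for which *one* randomized optimal policy is minimax. Training need not return that policy, so the definitions cover all of $\Pi(\nu,\eta)$.

Throughout, $c$ and $C$ are positive universal constants, and a tilde hides powers of $\log H$. We write
$$R=\sqrt{DMH},\qquad \bar R=R\sqrt{\log(2H)},\qquad \psi(L)=\min\Big\{\frac HL,\ \frac{DM^2}{L^2}\Big\}.$$

## 3 Performance and Optimality Guarantees

We begin with two bounds that hold for all weights.

**Theorem 1 (Weighted Performance Bound).** *Let $\pi\in\Pi(\nu,\eta)$, fix a model $i$ with $p=\nu_i>0$, and put $\iota=\log(e/p)$.*

*(a) For every $\delta\ge0$,*
$$\mathrm{Gap}_i(\pi)\le C\Big(\bar R\,\iota+\frac{\bar R}{p}\,\nu\{m:g_m<g_i-\delta\}+\delta H+\frac\eta p\Big).$$

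*(b) For every permutation $j$ of $\{1,\dots,M\}$,*
$$\mathrm{Gap}_i(\pi)\le C\Big(\big(\bar R+\sqrt{DH/p}\big)\iota+\frac Dp\sum_m\nu_m\,j(m)+\frac\eta p\Big).$$

*Proof.* See Appendix A.2. ∎

Part (a) is asymmetric. Models of lower gain enter through their total weight relative to $p$, whereas models of higher gain enter only through $\log(1/p)$. This suggests giving more weight to higher gains. Number the models so that $g_1\ge\dots\ge g_M$, and for a strength $L$ define
$$\text{gain tilt: }\ \nu_m\propto M^{Lg_m},\qquad\qquad \text{rank tilt: }\ \nu_m\propto e^{-Lm/M}. \tag{2}$$

**Theorem 2 (Tilted Weights).** *Let $1\le L\le M$ and $\eta\le M^{-L-1}$. Every $\pi\in\Pi(\nu,\eta)$ satisfies*
$$\max_m\mathrm{Gap}_m(\pi)\le\begin{cases}C\big(L\bar R\log M+H/L\big)&\text{for the gain tilt},\\[2pt] C\big((L+\log M)\bar R+DM^2/L^2\big)&\text{for the rank tilt}.\end{cases}$$

*Proof.* See Appendix A.3. ∎

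The better of the two tilts thus has gap $\tilde O(LR+\psi(L))$. The two terms are equal at
$$L_*=\min\big\{(H/R)^{1/2},\ (DM^2/R)^{1/3}\big\}.$$
Theorem 2 asks for a training error that is exponentially small in $L$. The next result shows that no choice of weights avoids this.

**Theorem 3 (Necessary Precision).** *For every integer $1\le L\le M/4$ there is a class $\mathcal U$ such that every $\nu$ satisfies at least one of the following.*

*(i) Every deterministic $\pi\in\Pi(\nu,0)$ has $\max_m\mathrm{Gap}_m(\pi)\ge c\,\psi(L)$.*

*(ii) $\min_m\nu_m\le2^{-L}\max_m\nu_m$.*

*Moreover, $\Gamma(0)\ge cR$, and for $0<\eta\le1$,*
$$\Gamma(\eta)\ge c\big(R+\psi(\lceil\log_2(H/\eta)\rceil)\big).$$

*Proof.* See Appendix A.4. ∎

**Remark 2.** There are finitely many deterministic policies, so for almost every $\nu$ all optimal policies have the same value in each model. Alternative (i) then covers randomized policies too. Under alternative (ii), some simulator is drawn at most once in $2^L$ training episodes on average. Uniform weights violate (ii) already for $L=1$, so tilting gives a polynomial improvement whenever $L_*$ is polynomially large.

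It remains to explain the term $LR$. When several heavy models are hard to tell apart, the trained policy pays for an experiment that identifies them. In a light model the experiment may never succeed, and the policy persists until the heavy models have lost their initial advantage.

**Theorem 4 (Cost of Tilting).** $\Gamma_{\rm gain}(0)\ge c\,L_*R/\log H$.

*Proof.* See Appendix A.5. ∎

**Corollary 1 (Optimal Trade-off).** *Let $0\le\eta\le M^{-2}$ and $\Lambda=\log(1/\eta)\in(0,\infty]$. Then*
$$\Gamma_{\rm gain}(\eta)=\tilde\Theta\big(R+\psi(\min\{\Lambda,L_*\})\big),$$
*and one of the tilts (2) attains this rate. The same rate holds for $\Gamma(\eta)$ if $\Lambda=\tilde O(L_*)$ or $L_*\le1$.*

*Proof.* See Appendix A.6. ∎

For exact training, Corollary 1 yields three regimes.

| Horizon | $\Gamma_{\rm gain}(0)$ up to logarithms | Attained by |
|---|---|---|
| $DM\le H\le DM^{9/5}$ | $(DM)^{1/4}H^{3/4}$ | gain tilt, $L=L_*$ |
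| $DM^{9/5}\le H\le DM^3$ | $M(D^2H)^{1/3}$ | rank tilt, $L=L_*$ |
| $H\ge DM^3$ | $\sqrt{DMH}$ | rank tilt, $L=1$ |

## 4 Conclusion

Weights in domain randomization trade the neglect of promising simulators against excessive exploration on their behalf. Two closed-form tilts balance these effects optimally among gain-based rules. Up to the critical precision $e^{-L_*}$ they are optimal among all weights, and the exponential precision that they use is necessary.

One case is left open. Suppose that $H<DM^3$, that the training error is far below $e^{-L_*}$, and that the weights may depend on the full dynamics. Our results then place $\Gamma(\eta)$ only between $R$ and $L_*R$, up to logarithmic factors.

## A Omitted Proofs

### A.1 Technical Lemmas

We use the following standard fact (Puterman, 1994; Bartlett and Tewari, 2009). Under Assumption 1 there are a function $h_m$ with values in $[0,D]$ and a stationary deterministic policy $\pi_m$ such that
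$$\Delta_m(s,a):=g_m+h_m(s)-r(s,a)-P_mh_m(s,a)\ge0,$$
with equality for $a=\pi_m(s)$. Write $r_t=r(s_t,a_t)$. Then
$$\sum_{u\le t}(g_m-r_u)=\sum_{u\le t}\Delta_m(s_u,a_u)+h_m(s_{t+1})-h_m(s_1)+W_t, \tag{3}$$
where $W_t=\sum_{u\le t}\big(P_mh_m(s_u,a_u)-h_m(s_{u+1})\big)$ is a martingale in model $m$.

We call the expectation of the left side the *regret*, and that of $\sum\Delta_m$ the *pseudo-regret*. They differ by at most $D$, also at stopping times with finite mean. The gap is at most the regret plus $D$.

In Appendices A.1 and A.2 the initial state is arbitrary and the horizon is any $T\le H$. Note that $\max\{DM,\sqrt{DH}\}\le\bar R$.

**Lemma 1.** *The following hold in model $m$.*

*(a) Under any policy, for $y\ge D$,* $\ \mathbb P\big(\sum_{t\le n}(r_t-g_m)\ge y\big)\le e^{-(y-D)^2/(4Dn)}$.

*(b) Under $\pi_m$, for $b,\varepsilon>0$,* $\ \mathbb P\big(\exists n:\sum_{t\le n}(g_m-r_t)>b+\varepsilon n\big)\le2e^{-\varepsilon b/(2D)}$.

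*(c) Under a policy with pseudo-regret $A$,* $\ \mathbb E\max_{0\le t\le T}\sum_{u\le t}(g_m-r_u)\le A+7\sqrt{DH}$.

*Proof.* We drop the index $m$.

(a) For $\theta\ge0$, put $\phi=1+\theta h$ and $z=\theta(r-g)$. Then $P\phi\le\phi-z\le\phi e^{-z/\phi}$, and hence
$$e^zP\phi\le\phi\,e^{z\theta h/\phi}\le\phi\,e^{\theta^2D}.$$
Iterating and using $1\le\phi\le e^{\theta D}$ gives $\mathbb E\,e^{\theta\sum_{t\le n}(r_t-g)}\le e^{\theta D+\theta^2Dn}$. Apply Markov's inequality with $\theta=(y-D)/(2Dn)$.

(b) The event is empty if $\varepsilon>1$. Otherwise put $\theta=\varepsilon/(2D)$, $\phi=1-\theta h\in[\frac12,1]$ and $z=\theta(g-r)$. Then $P\phi=\phi-z$, so
$$e^zP\phi\le\phi\,e^{-z\theta h/\phi}\le\phi\,e^{\theta\varepsilon}.$$
Thus $\phi(s_{n+1})\exp\big(\theta\sum_{t\le n}(g-r_t-\varepsilon)\big)$ is a nonnegative supermartingale with initial value at most $1$. Ville's inequality gives the claim.

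(c) We have $(Ph)^2\ge h^2+2h(Ph-h)\ge h^2-2D(1+\Delta)$. Summing the conditional variances $P(h^2)-(Ph)^2$ and using $A\le T+D$ gives
$$\mathbb EW_T^2\le D^2+2DT+2DA\le7DH.$$
The claim follows from (3) and Doob's $L^2$ inequality. ∎

The first policy below is a variant of the optimistic base policy of Chen et al. (2022).

**Lemma 2.** *(a) There is a base policy with pseudo-regret at most $6\bar R$ in every model.*

*(b) For every permutation $j$ and state $s$, there is a navigation policy that reaches $s$ in expected time at most $30Dj(m)$ in every model $m$.*

*Proof.* (a) Put $b=\bar R/M$ and $\varepsilon=2\bar R/H$. Go through the models $m'$ in order of decreasing gain. Follow $\pi_{m'}$ until the sum of $g_{m'}-r_t$ over its $n$ steps so far exceeds $b+\varepsilon n$, and then move to the next model. Act arbitrarily if the list is exhausted.

In model $m$, Lemma 1(b) shows that $\pi_m$ is abandoned with probability at most $1/H$. Otherwise only models with $g_{m'}\ge g_m$ are used. The regret is therefore at most $M(b+1)+\varepsilon H+1\le5\bar R$.

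(b) In round $n=0,1,\dots$, take each $m'$ with $j(m')\le2^n$ in turn and follow its fastest policy to $s$ for $\lceil4D\rceil$ steps. Round $n$ lasts at most $5D2^n$ steps. By Markov's inequality, it succeeds with probability at least $3/4$ once $n\ge n_0:=\lceil\log_2j(m)\rceil$. The expected time is at most $5D2^{n_0}(1+\sum_{t\ge0}2^t4^{-t})\le30Dj(m)$. ∎

From here to the end of Appendix A.3, $\mathbb E$ and $\mathbb P$ refer to drawing $m\sim\nu$ and running $\pi\in\Pi(\nu,\eta)$, and $\mathbb E_i,\mathbb P_i$ condition on $m=i$. A stopping time $\sigma\in\{0,\dots,T,\infty\}$ counts completed steps. We write $B_m$ for the pseudo-regret of $\pi$ after $\sigma$ in model $m$, given the history.

**Lemma 3.** *Let $\pi'$ agree with $\pi$ until $\sigma$, and define $B_m'$ for $\pi'$ in the same way. Then*
$$\mathbb E[B_m;\sigma<\infty]\le\mathbb E[B_m'+D;\sigma<\infty]+\eta .$$

*Proof.* By (3), the conditional value of $\pi'$ exceeds that of $\pi$ by at least $B_m-B_m'-D$. By (1), the average excess is at most $\eta$. ∎

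The last lemma is the argument behind Garsia's (1973) energy inequality, with an error term.

**Lemma 4.** *Let $F:[0,\infty)\to[0,1]$ satisfy $\int_x^\infty F\le KF(x)+\beta$ for all $x\ge0$. Then $\int_x^\infty F\le Ke^{-x/K}+\beta$.*

*Proof.* The function $f(x)=\int_x^\infty F-\beta$ is absolutely continuous, with $f(0)\le K$ and $f'\le-f/K$ almost everywhere. ∎

### A.2 Proof of Theorem 1

It suffices to bound the regret in model $i$. Define
$$Z_t=\sum_{u\le t}(g_i-\delta-r_u),\qquad\sigma_x=\min\{t\le T:Z_t>x\},$$
with $\min\emptyset=\infty$, and with $\delta=0$ in part (b). For $x\ge0$, write $\sigma=\sigma_x$ and
$$X=\max_{\sigma\le t\le T}\sum_{\sigma<u\le t}(g_m-r_u).$$
Then $Z_\sigma\le x+1$. By Lemma 1(c), the mean of $X$ given $m$ and the history is at most $B_m+7\sqrt{DH}$.

**Part (a).** Let $U\ni i$ be any set of models with gain at least $g_i-\delta$, and put $F(x)=\mathbb P(m\in U,\sigma_x<\infty)$. If $m\in U$, $y\ge x$ and $\sigma_y<\infty$, then $y<x+1+X$. Hence
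$$\int_x^\infty F\le8\bar R\,F(x)+\mathbb E[B_m;\sigma<\infty].$$
Apply Lemma 3 to the policy that switches to the base policy at $\sigma$. It bounds the last term by $7\bar R(F(x)+\nu(U^c))+\eta$. Lemma 4 now gives
$$\int_x^\infty F\le15\bar R\,e^{-x/(15\bar R)}+7\bar R\,\nu(U^c)+\eta. \tag{4}$$
Since $F(y)\ge p\,\mathbb P_i(Z_T>y)$, the regret is at most $\delta H+x+p^{-1}\int_x^\infty F$. Take $x=15\bar R\log(1/p)$ and $U=\{m:g_m\ge g_i-\delta\}$.

**Part (b).** We may assume $pH\ge D$, since otherwise $\sqrt{DH/p}>H$.

*Step 1: a test for model $i$.* Put
$$\kappa=p\iota\le1,\qquad N=\lceil\kappa H\rceil\in[D,2\kappa H],\qquad b=4\sqrt{DN},\qquad Q=10\sqrt{DH/p}.$$
The *test at time $t$* starts from $s_1$ and follows $\pi_i$ for $\lceil\kappa t\rceil$ steps. It stops and fails as soon as its running sum of $g_i-r$ exceeds $b$.

Let $\alpha_m(t)$ be the probability of passing in model $m$, which is nonincreasing in $t$. Lemma 1(b), with intercept $b/2$ and slope $b/(2N)$, gives $\alpha_i(t)\ge1-2e^{-2}\ge\frac12$.

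Suppose that $(g_i-g_m)t>Q$. Passing then forces the sum of $r-g_m$ over the test to be at least $\kappa Q-b$. Moreover,
$$\kappa Q\ge7\sqrt{DN\iota}\ge b+D+2\sqrt{DN\iota}.$$
Lemma 1(a) therefore gives $\alpha_m(t)\le e^{-\iota}\le p$. Consequently,
$$w_m(t):=\alpha_m(t)\,\mathbf 1\{(g_i-g_m)t\le Q\}$$
is nonincreasing in $t$ and satisfies $w_m\le\alpha_m\le w_m+p$ and $w_i\ge\frac12$.

*Step 2: the integrated tail.* Put $F(x)=\mathbb E[w_m(\sigma_x);\sigma_x<\infty]$. If $y\ge x$, $\sigma_y<\infty$ and $w_m(\sigma_y)>0$, then $y<x+1+Q+X$. Since also $w_m(\sigma_y)\le w_m(\sigma)$,
$$\int_x^\infty F\le(8\bar R+Q)F(x)+\mathbb E[\alpha_m(\sigma)B_m;\sigma<\infty]. \tag{5}$$

*Step 3: inserting the test.* At time $\sigma$, let $\pi'$ navigate to $s_1$ and run the test at time $\sigma$. If the test passes, $\pi'$ switches to the base policy. If it fails, $\pi'$ navigates back to $s_{\sigma+1}$ and resumes $\pi$ with the detour deleted from the history.

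Truncation at the horizon can only reduce the pseudo-regret, since $\Delta_m\ge0$. By Lemma 2,
$$B_m'\le62Dj(m)+\big[b+1+D+(g_m-g_i)_+\lceil\kappa\sigma\rceil\big]+6\bar R\,\alpha_m(\sigma)+(1-\alpha_m(\sigma))B_m,$$
where the bracket bounds the pseudo-regret of the test.

Let $X_0=\max_{0\le t\le T}\sum_{u\le t}(g_m-r_u)$. Since $Z_\sigma>0$, we have $(g_m-g_i)_+\sigma\le X_0$. Lemma 3 at time $0$ and Lemma 1(c) give $\mathbb EX_0\le14\bar R+\eta$. Applying Lemma 3 to $\pi'$ and rearranging yields
$$\mathbb E[\alpha_m(\sigma)B_m;\sigma<\infty]\le6\bar R\,F(x)+\beta,\qquad\beta=C\Big(D\sum_m\nu_mj(m)+b+\kappa\bar R+\eta\Big).$$

*Step 4: conclusion.* Combining the last display with (5), Lemma 4 applies with $K=14\bar R+Q$. We have $F(y)\ge\frac p2\mathbb P_i(Z_T>y)$, so the choice $x=K\log(1/p)$ gives
$$\mathbb E_iZ_T\le K\log(1/p)+2K+2\beta/p.$$
Finally, $b/p\le6\sqrt{DH\iota/p}$ and $\kappa/p=\iota$. ∎

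### A.3 Proof of Theorem 2

Fix $i$. For both tilts, $p=\nu_i\ge M^{-L-1}\ge\eta$.

**Gain tilt.** Every model with $g_m<g_i-1/L$ has weight at most $p/M$. Apply Theorem 1(a) with $\delta=1/L$.

**Rank tilt.** We first use (4) to wait until the heavy models have lost their advantage, and then apply Theorem 1(b) to the posterior. Put $k=M/L$. Then $p\ge e^{-L}/M$, and summing geometric series gives
$$\sum_{m>i}\nu_m\le kp,\qquad\sum_{m>i}(m-i)\nu_m\le k^2p.$$

Use (4) with $\delta=0$, $U=\{1,\dots,i\}$ and $x_0=15\bar R\log(1/p)$. It gives $\int_{x_0}^\infty F\le23\bar Rkp$. Put $x_1=x_0+L\bar R$ and $\sigma=\sigma_{x_1}$. Since $F$ is nonincreasing,
$$\mathbb P(m\le i,\ \sigma<\infty)\le23kp/L.$$
Choose a permutation with $j(m)=m-i$ for $m>i$. Then
$$\mathbb P(\sigma<\infty)\le24kp,\qquad\mathbb E[j(m);\sigma<\infty]\le\frac{23Mkp}L+k^2p=24k^2p. \tag{6}$$

Let $\omega$ be the history at $\sigma$ and $\nu^\omega$ the posterior. Let $\eta^\omega$ be the suboptimality of the continuation of $\pi$ for the weights $\nu^\omega$. Replacing every continuation by an optimal one shows that $\mathbb E[\eta^\omega;\sigma<\infty]\le\eta$.

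Put $Y=1/\nu_i^\omega$, with $Y=1$ if $\sigma=\infty$. Bayes' rule gives, for every $f\ge0$,
$$\mathbb E_i[Yf(\omega);\sigma<\infty]\le p^{-1}\,\mathbb E[f(\omega);\sigma<\infty]. \tag{7}$$
Appendix A.2 allows any initial state and any shorter horizon. So, given $\omega$, the regret after $\sigma$ in model $i$ is at most
$$C\Big(\big(\bar R+\sqrt{DHY}\big)\log(eY)+DY\sum_m\nu^\omega_mj(m)+Y\eta^\omega\Big).$$

By (6) and (7), $\mathbb E_iY\le25M$. The first term is increasing and concave in $Y\ge1$, so its mean is at most $C\bar R\log M$. By (6) and (7) again, the other two terms contribute at most $C(Dk^2+1)$. The regret up to $\min\{\sigma,H\}$ is at most $x_1+1\le C(L+\log M)\bar R$. Adding these bounds proves the claim. ∎

### A.4 Proof of Theorem 3

**Levels.** Put $k=\lfloor M/(2L)\rfloor\ge2$. Divide the models into levels $0,\dots,L$. Each level below $L$ has $k$ models, and the top level has $J=M-Lk\ge M/2$. Define $\rho$ by
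$$\rho H=\min\{H/(4L),\ k^2D/16\},\qquad\text{so that}\qquad\rho H\ge\max\{\psi(L)/256,\ D/4\}.$$
Level $\ell$ will have gain $\gamma_\ell=\frac12+\ell\rho\le\frac34$. Let $\gamma(m)$ be this number for model $m$, and let $\underline\nu_\ell$ be the smallest weight in level $\ell$.

**The class.** The states are $s_1$, a lock $z$, a home $y_m$ for each model, and states $e_\ell,f_\ell$ for $0\le\ell<L$. The actions are $\mathsf{stay}$, $\mathsf{try}_m$ for each model $m$, and $\mathsf{go}_s$ for each state $s$. The only nonzero rewards are $r(f_\ell,\mathsf{stay})=\gamma_\ell$ and $r(y_m,\mathsf{stay})=\gamma(m)$.

Under the *default dynamics* of model $m$, the action $\mathsf{go}_s$ at $y_m$ leads to $s$, and every other state-action pair leads to $y_m$. A model $m$ of level $\lambda$ follows these dynamics with four exceptions.

- From $s_1$ it moves to $e_{\lambda-1}$, $e_\lambda$ or $y_m$, each with probability $1/3$. A state that does not exist is replaced by $y_m$.
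- At $e_\ell$, the action $\mathsf{try}_i$ with $i$ in level $\ell+1$ leads to $f_\ell$ if $m=i$ or $\lambda=\ell$, and to $y_m$ otherwise. All other actions copy one fixed action of this form.
- At $f_\ell$ with $\lambda\in\{\ell,\ell+1\}$, the action $\mathsf{stay}$ remains at $f_\ell$, and all other actions lead to $z$.
- At $z$, the action $\mathsf{try}_m$ leads to $y_m$ with probability $2/D$. In all other cases the state remains $z$.

The diameter is at most $D/2+4\le D$. Call $\gamma(m)-r_t$ the *shortfall* of step $t$. A step with negative shortfall directly follows a $\mathsf{go}$ step at $y_m$, and the two together have shortfall at least $2\gamma(m)-1\ge0$. Hence $g_m=\gamma(m)$, and such pairs can be discarded when bounding a total shortfall from below.

**The weights must double at every level.** Suppose that $\underline\nu_{\ell+1}<2\underline\nu_\ell$ for some $\ell$, and let $\pi\in\Pi(\nu,0)$ be deterministic. With positive probability the second state is $e_\ell$. The posterior is then proportional to $\nu$ on levels $\ell$ and $\ell+1$. Say that $\pi$ plays $\mathsf{try}_i$ there. We compare $\nu$-weighted shortfalls from step 3 on.

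One possible continuation tries the lightest model of level $\ell+1$ and then plays $\mathsf{stay}$ forever. Its weighted shortfall is at most $\underline\nu_{\ell+1}\rho H$.

Suppose that $\pi$ leaves $f_\ell$ at a step $t\le H/2$. At least $H/2\ge kD/2$ steps remain. While at $z$, the policy plays a fixed sequence of actions. After $n$ of them, the escape probabilities of the $k$ models of level $\ell$ sum to at most $2n/D$. Their expected times at $z$ therefore sum to at least
$$\int_0^{kD/2}(k-2x/D)\,dx=k^2D/4.$$
The weighted shortfall is then at least $\underline\nu_\ell k^2D/8\ge2\underline\nu_\ell\rho H>\underline\nu_{\ell+1}\rho H$, contradicting optimality.

Thus in model $i$, with probability $1/3$, the policy stays at $f_\ell$ during steps $3,\dots,\lfloor H/2\rfloor$. This gives
$$V_i^\pi\le\gamma(i)(H-1)-\tfrac\rho3(H/2-3).$$
A policy that knows $i$ earns $\gamma(i)$ at every step from the third on. Hence
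$$\mathrm{Gap}_i(\pi)\ge\rho H/6-1\ge c\,\psi(L),$$
which is (i). If instead $\underline\nu_{\ell+1}\ge2\underline\nu_\ell$ for every $\ell$, then $\underline\nu_0\le2^{-L}\underline\nu_L$, which implies (ii).

**Small weights can be ignored by training.** Suppose that $\nu_m\le\eta/H$. Only model $m$ has $y_m$ as its second state, and it does so with probability at least $1/3$. Modify an optimal policy so that it earns nothing after this history. The result lies in $\Pi(\nu,\eta)$ and has gap at least $(H-1)/6$ in model $m$.

Together with the dichotomy, this proves $\Gamma(\eta)\ge c\,\psi(L)$ for $L=\lceil\log_2(H/\eta)\rceil$, provided that $L\le M/4$. For larger $L$ we have $\psi(L)\le16D\le R$. It therefore remains to prove $\Gamma(0)\ge cR$.

**The arena.** We use a two-state construction in the style of Jaksch et al. (2010). Fix $\gamma\in[\frac12,\frac34]$ and a number of arms $2\le J\le M$, and put
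$$d=D/16,\qquad\xi=\sqrt{dJ/(12H)}.$$
The states are $x_0$ and $x_1$, and a pull earns $0$ at $x_0$ and $1$ at $x_1$. After a pull, the state is kept with probability $1-1/d$ and redrawn otherwise. In model $j$, a redraw gives $x_1$ with probability $\gamma$ if arm $j$ was pulled, and with probability $\gamma-\xi$ if another arm was pulled.

With $v=d\,\mathbf 1_{\{x_1\}}$, define the *loss* of a step as $\gamma+v(s)-r(s,a)-P_jv(s,a)$. It is $0$ for arm $j$ and $\xi$ for the other arms. Over $T$ steps from a state other than $x_1$, telescoping gives
$$T\gamma-\mathbb E_j[\text{total loss}]-d\ \le\ \mathbb E_j[\text{total reward}]\ \le\ T\gamma-\mathbb E_j[\text{total loss}]. \tag{8}$$

**Lemma 5.** *Consider $J$ stopped processes, driven by one policy and one stopping rule, whose transition laws differ only in the good arm $j$ of the arena. Let $N\le H/4$ count a set of steps that contains all pulls, and let $N_j$ count the pulls of arm $j$. Then*
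$$\sum_j\mathbb E_j[N-N_j]\ge\frac1{24}\sum_j\mathbb E_jN.$$

*Proof.* We use a Hellinger change of measure, as in Foster et al. (2021). Let $\mathbb P_\circ$ be the law with no good arm. The chain rule gives
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_j)\le\frac{\xi^2}{d\gamma(1-\gamma)}\,\mathbb E_\circ N_j\le\frac J{2H}\,\mathbb E_\circ N_j.$$
For probability vectors, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ pointwise, and $\sum(\sqrt P-\sqrt{P'})^2$ is at most the KL divergence in either direction. Hence
$$\mathbb E_jN\le2\mathbb E_\circ N+\tfrac J4\mathbb E_\circ N_j,\qquad\mathbb E_\circ[N-N_j]\le2\mathbb E_j[N-N_j]+\tfrac J4\mathbb E_\circ N_j.$$
Sum over $j$ and use $\sum_jN_j\le N$. This gives $\sum_j\mathbb E_jN\le3J\,\mathbb E_\circ N$ and $\sum_j\mathbb E_j[N-N_j]\ge\frac J8\mathbb E_\circ N$. ∎

Now take the arena alone, with $J=M$ and initial state $x_0$. Its diameter is at most $4d$. Apply Lemma 5 to the first $\lfloor H/4\rfloor$ steps. By (8), every policy has average gap at least $\xi\lfloor H/4\rfloor/24-d\ge cR$. ∎

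### A.5 Proof of Theorem 4

Let $C_0$ be a large universal constant. If $L_*\le C_0\log H$, the claim follows from $\Gamma(0)\ge cR$. Otherwise put $L=\lfloor L_*\rfloor$. Then
$$L\le M^{1/3}\le M/4,\qquad\psi(L)\ge LR,\qquad H\ge LR,\qquad R\ge LDM. \tag{9}$$

Take the levels and gains of Appendix A.4, and let $\nu$ be the weights that a given rule assigns to these gains. If $\underline\nu_0=0$, or if $\underline\nu_{\ell+1}<2\underline\nu_\ell$ for some $\ell$, the class of Appendix A.4 has an optimal policy with gap at least $cLR$. So assume that
$$\underline\nu_L\ge2^L\underline\nu_0>0.$$
We construct a second class with the same gains, to which the rule must assign the same weights. Let $i$ be the lightest model of level $0$.

**The class.** Use the arena with $\gamma=\gamma_L$ and one arm for each of the $J$ top models. Put
$$n_0=\lfloor H/4\rfloor,\qquad\theta=\frac{48}{\xi n_0},\qquad q=\frac1{2H^2}.$$
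Then $cR\le1/\theta\le R/192$. For $C_0$ large, (9) gives
$$\xi\le\rho,\qquad\theta\le2/D,\qquad2(1-\theta)^{H/8-1}\le\frac1{2H},\qquad2^{L/2}>2H^3. \tag{10}$$

The states are $s_1$, a state $o$, the arena states $x_0,x_1$, and the homes $y_m$. The actions are $\mathsf{stay}$, the $J$ arms, and $\mathsf{go}_s$ for each state $s$. The only nonzero rewards are $1$ for a pull at $x_1$, and $r(y_m,\mathsf{stay})=\gamma(m)$ for $m$ below the top level. We call $\mathsf{stay}$ at $o$ a *probe*. Probes behave like the exponential bandits of Keller et al. (2005).

Models below the top level follow the default dynamics, except that model $i$ moves from $s_1$ to $o$ and remains at $o$ under a probe. As in Appendix A.4, their gains are $\gamma(m)$. Their diameters are at most $3$. A top model $j$ has the following dynamics.

- From $s_1$ it moves to $x_0$ with probability $1-q$. Otherwise it makes a *rare* transition, to $o$ with probability $q_j=q\,\underline\nu_L/\nu_j$ and to $y_j$ with probability $q-q_j$.
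- A probe succeeds with probability $\theta$ and leads to $y_j$. Otherwise the state remains $o$.
- In the arena, pulls act as in Appendix A.4. The action $\mathsf{go}_s$ with $s\ne x_1$ leads to $s$ with probability $2/D$ and to $x_0$ otherwise.
- Every other state-action pair leads to $x_0$.

The diameter is at most $D/2+2$. Define the loss as before, so that (8) still holds. A pull of arm $j$ in the arena has loss $0$. Probes and $\mathsf{go}$ steps have loss at least $\gamma$. Every remaining step has loss at least $\min\{\xi,\rho\}=\xi$. In particular, $g_j=\gamma_L$.

**The posterior.** Consider the history that moves from $s_1$ to $o$ and then records $n\le L/(4\theta)$ failed probes. By (9), at least $H/2$ steps remain. The unnormalized posterior is $\underline\nu_0$ on model $i$, is $q\,\underline\nu_L(1-\theta)^n$ on each top model, and vanishes elsewhere. We compare continuations on the average over the top models.

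**Continuing to probe.** Probing until success and then pulling the revealed arm has expected loss at most $\gamma(1/\theta+1)$.

**Leaving.** Take any continuation whose first action is not a probe. Let $N'$ count its probes, and let $N''$ count its attempts at $\mathsf{go}_o$ in the arena up to and including the first successful one. Let $N$ count all other steps.

Stop at the first successful probe, at the first rare transition, when $N=n_0$, or at the horizon. In the first two cases, record only the reason for stopping and not the new state. Lemma 5 applies to this record.

Let $E_1$ be the event that a probe succeeds, and let $E_2=\{N=n_0\}$. A successful probe requires a previous return to $o$. Thus, in every top model,
$$\mathbb E_jN'=\mathbb P_j(E_1)/\theta,\qquad\mathbb E_jN''\ge(D/2)\,\mathbb P_j(E_1).$$
The total loss is at least $\gamma(N'+N'')+\xi(N-N_j)$. Let $\bar{\mathbb P}$ be the average of the laws $\mathbb P_j$. By Lemma 5 and $\xi n_0/24=2/\theta\ge1/\theta+D/2$, the average expected loss is at least
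$$\gamma(1/\theta+D/2)\,\bar{\mathbb P}(E_1\cup E_2).$$

A rare transition occurs with probability at most $qH=1/(2H)$. If the horizon is reached first, then $N'+N''>H/4$. This requires $\lfloor H/8\rfloor$ initial failures of one of the two kinds, which has probability at most $1/(2H)$ by (10). So $\bar{\mathbb P}(E_1\cup E_2)\ge1-1/H$, and the average expected loss is at least $\gamma(1/\theta+D/2)-1$.

**Conclusion.** By (8), leaving lowers the average value over the top models by at least $D/4-2-d\ge1$. It raises the value in model $i$ by at most $H$. Since $(1-\theta)^n\ge4^{-\theta n}\ge2^{-L/2}$, (10) gives
$$Jq\,\underline\nu_L(1-\theta)^n\ \ge\ \frac{2^{L/2}}{2H^2}\,\underline\nu_0\ >\ H\underline\nu_0 .$$
Leaving is therefore strictly suboptimal. By induction on $n$, every $\pi\in\Pi(\nu,0)$ probes at least $L/(4\theta)$ times in model $i$. Each probe has shortfall $1/2$, while the optimal value in model $i$ is at least $(H-2)/2$. Hence
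$$\mathrm{Gap}_i(\pi)\ge\frac{L}{8\theta}-1\ge cLR.\qquad∎$$

### A.6 Proof of Corollary 1

For the upper bound, take
$$L=\max\big\{1,\ \min\{L_*,\ \Lambda/(2\log M)\}\big\}.$$
Since $\Lambda\ge2\log M$, we have $\eta\le M^{-L-1}$, and Theorem 2 gives a gap of $\tilde O(LR+\psi(L))$. Since $\psi$ is decreasing and $\psi(L_*)=L_*R$,
$$LR\le R+\psi(\min\{\Lambda,L_*\}),\qquad\psi(L)\le4\log^2M\cdot\psi(\min\{\Lambda,L_*\}).$$

For the lower bound, note that $\psi(\min\{\Lambda,L_*\})=\max\{\psi(\Lambda),L_*R\}$. Theorem 3 gives $\Gamma(\eta)=\tilde\Omega(R+\psi(\Lambda))$. This already matches the upper bound if $\Lambda=\tilde O(L_*)$ or $L_*\le1$. Theorem 4 supplies the term $L_*R$ for $\Gamma_{\rm gain}(\eta)\ge\Gamma_{\rm gain}(0)$. ∎
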